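# Optimal tests of linearity against alternatives outside the double cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double cone test of Sen and Meyer detects a departure from a linear regression model through the projections of the regression function onto the convex and the concave functions. The function itself need not be convex, concave or smooth. We determine, in every dimension $d$, how small these projections can be if some test is still to detect them. For $d\le5$ the minimax rate is exactly $(\log n)^{d/4}n^{-1/2}$. Up to logarithmic factors it is $n^{-1/2}$ for $d=6$ and $n^{-4(d+1)/\{d(d+3)\}}$ for $d\ge7$. We also find the rate under standard normal errors, which has the same critical dimension. The double cone test itself has rate $n^{-2/d}$ for $d\ge5$, and so is polynomially suboptimal. The same arguments give the minimax rate of two-sample testing in the distance generated by Lipschitz convex functions, which is $n^{-1/2}$ if and only if $d\le6$.

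## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d. observations from the model
$$Y=\phi_0(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\tag{1}$$
where $X$ has distribution $\mu$ on $\mathfrak X=[0,1]^d$. We wish to test $H_0$: $\phi_0$ is affine. Let $\mathcal S$, $\mathcal I$ and $\mathcal D=-\mathcal I$ be the affine, convex and concave functions in $L_2(\mu)$, and let $\phi_S,\phi_I,\phi_D$ be the corresponding projections of $\phi_0$. Put
$$\Delta(\phi_0):=\max\{\|\phi_I-\phi_S\|_{L_2(\mu)},\ \|\phi_D-\phi_S\|_{L_2(\mu)}\}.\tag{2}$$

Sen and Meyer (2017) reject $H_0$ when a standardized sample version of (2) is large. Since $\Delta$ vanishes only at affine functions, their test has power far outside the double cone $\mathcal I\cup\mathcal D$. They prove that its power tends to one if the projections stay away from $\mathcal S$ and the convex fit is consistent. It is natural to ask how small $\Delta(\phi_0)$ can be before detection becomes impossible, and whether their test reaches that limit.

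We assume only that $\phi_0$ and the error variance are bounded, and that the design density is bounded away from zero and infinity. We show that the smallest uniformly detectable value of $\Delta(\phi_0)$ is
$$n^{-\min\left\{\frac12,\ \frac{4(d+1)}{d(d+3)}\right\}}\tag{3}$$
up to logarithmic factors, and for $d\le5$ we find these factors as well. The table lists the exponents of $1/n$ obtained in this paper.

| $d$ | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|
| optimal, general errors | 1/2 | 1/2 | 16/35 | 9/22 | 22/65 |
| optimal, $N(0,1)$ errors | 1/2 | 1/2 | 53/112 | 4/9 | 89/220 |
| double cone test | 2/5 | 1/3 | 2/7 | 1/4 | 1/5 |

Three kinds of alternative account for these rates.

**Example 1:** A convex function can be concentrated near a corner of $\mathfrak X$, with a different scale in each coordinate. This gives about $(\log n)^d$ nearly orthogonal alternatives inside the cone, and they force a separation of order $(\log n)^{d/4}n^{-1/2}$. For $d\le5$ nothing outside the cone is harder to detect. In those dimensions, protection against all alternatives costs only a constant factor.

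**Example 2:** A convex function can have a crease along any smooth hypersurface: if $H$ has bounded second derivatives, then $|H(x)|+C|x|^2$ is convex for large $C$. A regression function that oscillates across a layer of thickness $b$ around $\{H=0\}$ can therefore have $\Delta$ of order $b^2$, although it is nearly orthogonal to every smooth function. From dimension seven on, there are enough such surfaces to hide the signal from every test.

**Example 3:** Add to a small quadratic function a component that takes occasional large values on a very fine scale. This component inflates the residual sum of squares proportionally more than it inflates the convex and concave fits. It hides the quadratic term from the double cone test until $\Delta$ reaches the order $n^{-2/d}$.

Minimax lack-of-fit testing is usually studied for smooth alternatives separated in $L_2$; see Ingster and Suslina (2003) and Guerre and Lavergne (2005). For alternatives *inside* a convex cone, Wei et al. (2019) found the separation rate of the likelihood ratio test, and Han et al. (2022) described its power. Kur et al. (2024) showed that, on grids and for $d\ge5$, the convex least squares estimator has error $n^{-2/d}$ at affine functions, up to logarithms.

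The work closest to ours concerns testing in integral probability metrics. For test functions of Hölder smoothness $s$ and rough densities, the exponent is $\min\{1/2,2s/d\}$; see Do Ba et al. (2011) for $s=1$, and Tang and Yang (2023). Lipschitz convex functions lie between the cases $s=1$ and $s=2$, so these results only place the critical dimension between four and eight. The exponent in (3) matches neither case. Green et al. (2024) treat test functions of bounded variation. Domingo-Enrich et al. (2023) introduced the distance generated by Lipschitz convex functions, and found the rate $n^{-2/d}$, up to logarithms, for the empirical measure in high dimensions.

Section 2 collects notation and some facts on convex functions, including a new approximation lemma. Section 3 states the main theorem and constructs the tests. Section 4 returns to the three examples, which give the lower bounds. The two-sample problem is treated in Section 5, and Section 6 lists what remains open. The longer proofs are in the Appendix.

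## 2 Preliminaries

Fix $\alpha\in(0,1/2)$ and $M\ge1$. We assume throughout:

- **(A1)** $\mu$ has an unknown density $p$ with $1/M\le p\le M$;
- **(A2)** $|\phi_0|\le M$ and $\mathbb E(\epsilon^2\mid X)\le M$.

We also consider the smaller model in which, in addition,

- **(G)** $\epsilon$ is $N(0,1)$ and independent of $X$.

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,M,\alpha$, and $n$ is always sufficiently large. We write $a_n\approx b_n$ if $(\log n)^{-C}\le a_n/b_n\le(\log n)^C$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathfrak X)$ with Lebesgue measure, or to $\mathbb R^n$ for vectors. By the characterization of projections onto cones,
$$\Delta(\phi_0)=\max\Big\{\Big|\int(\phi_0-\phi_S)f\,d\mu\Big|:\ f\in\mathcal I,\ \|f\|_{L_2(\mu)}\le1\Big\},\tag{4}$$
and the maximum is attained at some $f$ that is $\mu$-orthogonal to $\mathcal S$.

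Let $\mathcal C$ be the class of convex, 1-Lipschitz functions $f:\mathfrak X\to[-1,1]$. Each of them extends to a convex 1-Lipschitz function on $\mathbb R^d$. Put
$$|\theta|_{\mathcal C}:=\sup_{f\in\mathcal C}|\langle\theta,f\rangle|.$$

We pass from $\mathcal I$ to $\mathcal C$ by a dyadic decomposition near the boundary, a device familiar from Guntuboyina and Sen (2013) and Kur et al. (2024). Partition $(0,1)$ into the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their reflections about $1/2$. Let $\mathcal B$ be the collection of $d$-fold products of these intervals. The concentric doubles $2B$, $B\in\mathcal B$, lie in $(0,1)^d$ and have bounded overlap. Also, $\sum_B|B|^s<\infty$ for every $s>0$.

For a box $B\subset\mathfrak X$, let $A_B:\mathfrak X\to B$ be the natural affine bijection. Let $E_Bg$ equal $|B|^{-1/2}g\circ A_B^{-1}$ on $B$ and zero elsewhere. Then $E_B$ is an isometry of $L_2(\mathfrak X)$ into itself, and we write
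$$\theta_B:=E_B^*\theta=|B|^{1/2}\,\theta\circ A_B .$$

**Lemma 2.1.** *Let $f$ be convex on $(0,1)^d$ and $B\in\mathcal B$. There are a number $a_B\ge0$ with $f\circ A_B\in a_B\mathcal C$, and an axis-parallel box $B'\subset2B$ with $|B'|\gtrsim|B|$ on which $|f|\gtrsim a_B$. Consequently, if $\ell$ is affine and $\theta=(\phi_0-\ell)p$, then*
$$\Delta(\phi_0)^2\lesssim\sum_{B\in\mathcal B}|\theta_B|_{\mathcal C}^2.\tag{5}$$

*Proof.* Rescale so that $B$ is a unit cube, and let $a$ be the maximum of $|f|$ on $\frac32B$. Then $f$ is $8a$-Lipschitz on $B$, so we may take $a_B=8a$.

If $f(x)\ge a/2$ for some $x\in\frac32B$, a subgradient at $x$ shows that $f\ge a/2$ on half of the ball of radius $1/4$ about $x$. Otherwise $f<a/2$ on $\frac32B$, and $f(x)=-a$ at some point $x$ there. Then $f\le-a/4$ on the cube $\frac12(x+\frac32B)$. In both cases we obtain $B'$.

In the original scale this gives $\sum_B|B|a_B^2\lesssim\|f\|^2$, while $|\int_B\theta f|\le|B|^{1/2}a_B|\theta_B|_{\mathcal C}$. The maximizer in (4) satisfies $\Delta(\phi_0)=|\langle\theta,f\rangle|$, so (5) follows from the Cauchy–Schwarz inequality. ∎

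Let $P_j$ be the orthogonal projection onto the functions that are affine on each dyadic cube of side $2^{-j}$. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$. These operators are uniformly bounded on $L_1$ and $L_\infty$, and $D_j$ has rank $\asymp2^{jd}$.

**Lemma 2.2.** *For $f\in\mathcal C$ we have $\|f-P_jf\|_1+\|D_jf\|_1\lesssim4^{-j}$ and $\|D_jf\|\lesssim2^{-3j/2}$.*

*Proof.* By mollification we may take $f$ smooth. Let $R$ be a cube of side $2^{-j}$. Two applications of Poincaré's inequality, together with $\nabla^2f\succeq0$, give an affine $\ell$ with
$$\int_R|f-\ell|\lesssim4^{-j}\int_R\operatorname{tr}\nabla^2f .$$
As $\int_{\mathfrak X}\operatorname{tr}\nabla^2f\le2d$, the $L_1$ bounds follow. The Lipschitz condition gives $\|D_jf\|_\infty\lesssim2^{-j}$, and $\|g\|^2\le\|g\|_1\|g\|_\infty$ for any $g$. ∎

The order $2^{-3j/2}$ is attained by functions with a crease. The next lemma, proved in Section A.1, shows that the large creases can be described with few parameters. Put
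$$e_{j,N}:=2^{-j}(2^jN)^{-1/(d+1)}.$$

**Lemma 2.3.** *For $j\ge0$ and $1\le N\le2^{jd}$ there is a finite subset $\mathcal F_{j,N}$ of the range of $D_j$ such that*
$$\log\#\mathcal F_{j,N}\lesssim N(j+1)^2,\qquad \sup_{f\in\mathcal C}\ \min_{g\in\mathcal F_{j,N}}\|D_jf-g\|\lesssim e_{j,N}.$$

### 2.1 Testing

Let $\rho_n$ be the infimum of those $\rho$ for which some test has level $\alpha$, and power at least $1-\alpha$ whenever $\Delta(\phi_0)\ge\rho$, uniformly under (A1) and (A2). Define $\rho_n^G\le\rho_n$ in the same way with (G) added.

Our lower bounds use the second moment method (Ingster and Suslina, 2003). Let $\Lambda_\phi$ be the likelihood ratio of the alternative $\phi$ to a fixed null distribution, and let $\phi,\phi'$ be independent draws from a prior. Every level $\alpha$ test has average power at most
$$\alpha+\tfrac12(\mathcal M-1)^{1/2},\qquad\text{where }\ \mathcal M:=\mathbb E_{\phi,\phi'}\,\mathbb E_0(\Lambda_\phi\Lambda_{\phi'}).\tag{6}$$

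For upper bounds we may suppose that there are $2n$ observations. Let $\hat\ell$ be the least squares affine fit to the last $n$ of them. By Chebyshev's inequality, $\|\hat\ell-\phi_S\|_\infty\lesssim n^{-1/2}$ with probability at least $1-\alpha/2$. Here and in Section 3 we condition on such a value of $\hat\ell$. For $i\le n$ put
$$Z_i=Y_i-\hat\ell(X_i),\qquad \xi_i(g)=Z_i\,g(X_i),\qquad\theta=(\phi_0-\hat\ell)p.$$
The $\xi_i$ are i.i.d. linear functionals, and
$$\mathbb E\xi_i(g)=\langle\theta,g\rangle,\quad\mathbb E\xi_i(g)^2\lesssim\|g\|^2,\quad\|\theta\|_\infty\lesssim1,\quad\text{and }\ \|\theta\|\lesssim n^{-1/2}\text{ under }H_0.\tag{7}$$

Let $K=\sum_a\lambda_a\,g_a\otimes g_a$ be a finite sum, with the $g_a$ orthonormal and $0\le\lambda_a\le1$. Define
$$Q(K):=\frac1{n(n-1)}\sum_{i\ne i'}\sum_a\lambda_a\,\xi_i(g_a)\,\xi_{i'}(g_a),\qquad\|K\|_{HS}^2=\sum_a\lambda_a^2.$$

**Lemma 2.4.** *Let $t\ge1$.*

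*(a) With probability at least $1-1/t$,*
$$|Q(K)-\langle\theta,K\theta\rangle|\le\tfrac12\langle\theta,K\theta\rangle+Ct(1+\|K\|_{HS})/n.$$

*(b) For each $g$ there is a statistic $\hat m_t(g)$ such that $|\hat m_t(g)-\langle\theta,g\rangle|\le C\|g\|\sqrt{t/n}$ with probability at least $1-e^{-t}$.*

*Proof.* (a) The $U$-statistic $Q(K)$ has mean $\langle\theta,K\theta\rangle$. By (7), its kernel has second moment $\lesssim\|K\|_{HS}^2$. Its first projection $\xi_i(K\theta)$ has second moment $\lesssim\|K\theta\|^2\le\langle\theta,K\theta\rangle$. Thus
$$\operatorname{Var}Q(K)\lesssim\|K\|_{HS}^2/n^2+\langle\theta,K\theta\rangle/n,$$
and Chebyshev's inequality applies.

(b) If $t>n/16$, take $\hat m_t(g)=0$. Otherwise use the median of means (Nemirovsky and Yudin, 1983) of the $\xi_i(g)$, with $\lceil8t\rceil$ equal groups. Each group mean has the stated accuracy with probability at least $3/4$, and Hoeffding's inequality completes the proof. ∎

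## 3 Our procedure

The main result is the following.

**Theorem 3.1.**

*(i) If $d\le5$, then $\rho_n\asymp\rho_n^G\asymp(\log n)^{d/4}n^{-1/2}$.*

*(ii) If $d=6$, then $\rho_n\approx\rho_n^G\approx n^{-1/2}$.*

*(iii) If $d\ge7$, then*
$$\rho_n\approx n^{-\frac{4(d+1)}{d(d+3)}},\qquad\rho_n^G\approx n^{-\frac{d^2+7d+8}{4d(d+1)}}.$$

We prove the upper bounds in this section. The lower bounds are Theorems 4.1 and 4.2.

Let $\mathcal B_n=\{B\in\mathcal B:|B|\ge n^{-2}\}$, so that $\#\mathcal B_n\lesssim(\log n)^d$. Since $\|\theta_B\|_\infty\lesssim|B|^{1/2}$, the other boxes contribute at most $Cn^{-1}\sum_B|B|^{1/2}$ to (5). Hence
$$\Delta(\phi_0)^2\lesssim\sum_{B\in\mathcal B_n}|\theta_B|_{\mathcal C}^2+\frac1n.\tag{8}$$

### 3.1 Dimension at most five

Here a single quadratic statistic suffices. Let
$$K_n:=\sum_{B\in\mathcal B_n}\ \sum_{0\le j\le\log_2n}2^{-11j/4}\,E_BD_jE_B^*.\tag{9}$$
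The operators $E_BD_jE_B^*$ are mutually orthogonal projections, so for $d\le5$,
$$\|K_n\|_{HS}^2\lesssim(\log n)^d\sum_j2^{j(d-11/2)}\lesssim(\log n)^d.$$
By Lemma 2.2,
$$|\theta_B|_{\mathcal C}\lesssim\sum_{j\le\log_2n}2^{-3j/2}\|D_j\theta_B\|+|B|^{1/2}n^{-2}.$$
The Cauchy–Schwarz inequality and (8) now give $\Delta(\phi_0)^2\lesssim\langle\theta,K_n\theta\rangle+1/n$. Under $H_0$ we have $\langle\theta,K_n\theta\rangle\lesssim1/n$.

We reject when $Q(K_n)>C(\log n)^{d/2}/n$. By Lemma 2.4(a) with $t=2/\alpha$, this test has level $\alpha$, and it has power at least $1-\alpha$ once $\Delta(\phi_0)^2\ge C'(\log n)^{d/2}/n$. This proves the upper bound in (i).

**Remark 3.2.** The ratio $Q(K_n)/\sum_iZ_i^2$ is unchanged if the responses are rescaled or shifted by an affine function. If the errors are independent of $X$ with a law known up to scale, its null distribution given the design can therefore be simulated exactly, as for the double cone statistic.

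### 3.2 Higher dimensions

For $d\ge6$ we combine a quadratic statistic at each scale with a search over the sets of Lemma 2.3. Let $r_n=n^{-1/2}$ if $d=6$. If $d\ge7$, let $r_n$ be $\log n$ times the power of $n$ in Theorem 3.1(iii) for the model in question.

**Proposition 3.3.** *Let $d\ge6$, $t\ge1$, and $B\in\mathcal B\cup\{\mathfrak X\}$. There is a test that rejects with probability at most $1/t$ under $H_0$, and with probability at least $1-1/t$ if $|\theta_B|_{\mathcal C}\ge C\sqrt t\,r_n$.*

*Proof.* Consider first the general model. Choose $J$ with $2^J\asymp n^{2(d+1)/\{d(d+3)\}}$, and put
$$N_j=2^{\lfloor jd/2\rfloor},\qquad t_j=C_0t(j+1)^2.$$
Below, $j\le J$ and $N$ runs over $1,2,4,\ldots,N_j$. Set $\mathcal F_{j,1/2}=\{0\}$. Let $\mathcal G_{j,N}$ consist of the differences $g-g'$, with $g\in\mathcal F_{j,N}$ and $g'\in\mathcal F_{j,N/2}$, that have norm at most $Ce_{j,N}$. By Lemmas 2.2 and 2.3 and the inequality $2^{-3j/2}\le e_{j,1}$, every $f\in\mathcal C$ has a decomposition
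$$D_jf=\sum_{N\le N_j}g_N+h,\qquad g_N\in\mathcal G_{j,N},\quad h=D_jh,\quad\|h\|\lesssim e_{j,N_j}.\tag{10}$$

We reject if, for some $j$, $N$ and $g\in\mathcal G_{j,N}$,
$$Q(E_BD_jE_B^*)>C_1\frac{t_jN_j}n\qquad\text{or}\qquad|\hat m_{t_jN}(E_Bg)|>C_1e_{j,N}\sqrt{\frac{t_jN}n}.$$
Apply Lemma 2.4(a) with parameter $t_j$, and Lemma 2.4(b) with parameter $t_jN$, to all these statistics. The probability that any of the resulting bounds fails is at most
$$\sum_j\frac1{t_j}+\sum_{j,N}\exp\{CN(j+1)^2-t_jN\},$$
which is at most $1/(2t)$ for large $C_0$.

Suppose that none fails. For large $C_1$, (7) shows that the test accepts under $H_0$. Conversely, whenever the test accepts,
$$\|D_j\theta_B\|\lesssim\sqrt{t_jN_j/n},\qquad|\langle\theta_B,g\rangle|\lesssim e_{j,N}\sqrt{t_jN/n}\quad(g\in\mathcal G_{j,N}).\tag{11}$$
Since $e_{j,N}\sqrt N$ increases geometrically along powers of two, (10) and (11) give
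$$|\langle\theta_B,D_jf\rangle|\lesssim\sqrt{t/n}\,(j+1)\,e_{j,N_j}\sqrt{N_j}.\tag{12}$$
Here $e_{j,N_j}\sqrt{N_j}\asymp2^{\kappa j}$, with
$$\kappa=\frac{d^2-5d-8}{4(d+1)}.$$
Lemma 2.2 also gives $|\langle\theta_B,f-P_Jf\rangle|\lesssim4^{-J}$. Therefore
$$|\theta_B|_{\mathcal C}\lesssim\sqrt{t/n}\,\sum_{j\le J}(j+1)2^{\kappa j}+4^{-J}.$$
For $d=6$ we have $\kappa=-1/14$ and $4^{-J}\asymp n^{-14/27}$. For $d\ge7$ we have $\kappa>0$ and $n^{-1/2}2^{\kappa J}\asymp4^{-J}$. In both cases $|\theta_B|_{\mathcal C}\lesssim\sqrt t\,r_n$, as required.

Now assume (G) and $d\ge7$. Take $J=\lceil\log_2n\rceil$ and $N_j=\min\{2^{\lfloor jd/2\rfloor},N_*\}$, where $N_*\asymp\sqrt n$ is a power of two. At the levels with $N_j=N_*$, replace the quadratic statistics by
$$V=\frac1n\sum_iZ_i^2-1,$$
and reject if $V>C_1t/\sqrt n$. This statistic has mean $\int(\phi_0-\hat\ell)^2d\mu\asymp\|\theta\|^2$ and variance $\lesssim1/n$. Outside a further event of probability $1/(2t)$, the test accepts under $H_0$, and acceptance implies $\|\theta\|^2\lesssim tN_*/n$. So (11) and (12) remain valid.

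The factor $e_{j,N_j}\sqrt{N_j}$ now grows geometrically until $2^{jd}\asymp n$, and decays geometrically afterwards. Hence $|\theta_B|_{\mathcal C}\lesssim\sqrt t\,n^{\kappa/d-1/2}\log n=\sqrt t\,r_n$. ∎

Apply the proposition to each $B\in\mathcal B_n$ with $t=2\,\#\mathcal B_n/\alpha$, and reject if any of these tests rejects. By (8), a separation of $C(\log n)^dr_n$ suffices. This proves the upper bounds in (ii) and (iii).

## 4 Examples

We now return to the three examples of the Introduction. The proofs are in Sections A.2–A.4.

### 4.1 Example 1

**Theorem 4.1.** *Let $d\ge1$, let $\mu$ be uniform, and assume (G). Every level $\alpha$ test has power less than $1-\alpha$ at some convex $\phi_0$ with $|\phi_0|\le1$ and $\Delta(\phi_0)\ge c(\log n)^{d/4}n^{-1/2}$.*

The mechanism, nearly orthogonal elements of the cone at different scales, is the one used by Wei et al. (2019) for the monotone cone.

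### 4.2 Example 2

**Theorem 4.2.** *Let $d\ge7$. Then*
$$\rho_n\ge n^{-\frac{4(d+1)}{d(d+3)}}(\log n)^{-C},\qquad\rho_n^G\ge n^{-\frac{d^2+7d+8}{4d(d+1)}}(\log n)^{-C}.$$

We place a randomly curved crease in each of many small cubes. Two signals that oscillate across different surfaces are correlated only where the surfaces are nearly tangent. When the surfaces are randomized at every scale, the number of near tangencies has exponential tails, and this controls (6). Random paths with few intersections play a similar role in Arias-Castro et al. (2008).

### 4.3 Example 3

Let $\mathcal S_n,\mathcal I_n,\mathcal D_n\subset\mathbb R^n$ be the sets of evaluations of affine, convex and concave functions at the design points, and let $\Pi$ denote Euclidean projection. The statistic of Sen and Meyer is
$$T=\frac{\max_{\mathcal K\in\{\mathcal I_n,\mathcal D_n\}}\|\Pi(\mathbf Y|\mathcal K)-\Pi(\mathbf Y|\mathcal S_n)\|^2}{\|\mathbf Y-\Pi(\mathbf Y|\mathcal S_n)\|^2}.$$
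Suppose that the errors are $N(0,\sigma^2)$ and independent of $X$, with $0<\sigma^2\le M$ unknown. The double cone test rejects when $T$ exceeds $c_\alpha$, the $1-\alpha$ quantile of its null distribution given the design.

**Theorem 4.3.** *Let $d\ge5$.*

*(a) The double cone test has power at least $1-\alpha$ whenever $\Delta(\phi_0)\ge Cn^{-2/d}$.*

*(b) For uniform $\mu$ and a suitable constant $\sigma\in(0,1]$, there is a function $\phi_0$ with $|\phi_0|\le1$ and $\Delta(\phi_0)\ge cn^{-2/d}$ at which its power is less than $\alpha$.*

The tests of Section 3 for the general model need neither normality nor knowledge of $\sigma$. They improve on $n^{-2/d}$ by a power of $n$ for every $d\ge5$.

## 5 Extension to two samples

Let $P,P'$ be distributions on $\mathfrak X$ with densities $p,p'\le M$, where $M\ge2$. Define
$$d_{\mathcal C}(P,P'):=\sup_{f\in\mathcal C}\Big|\int f\,d(P-P')\Big|.$$
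Up to constants, this is the Choquet–Toland distance of Domingo-Enrich et al. (2023).

**Theorem 5.1.** *Consider testing $P=P'$ against $d_{\mathcal C}(P,P')\ge\rho$ with $n$ observations from each distribution. The minimax separation is $\asymp n^{-1/2}$ if $d\le6$, and $\approx n^{-4(d+1)/\{d(d+3)\}}$ if $d\ge7$. The same holds if $P'$ is known to be uniform.*

*Proof.* Put $\xi_i(g)=g(X_i)-g(X_i')$ and $\theta=p-p'$. Then (7) holds, and $d_{\mathcal C}(P,P')=|\theta|_{\mathcal C}$. For $d\le5$, use (9) with the single box $\mathfrak X$, for which $\|K_n\|_{HS}\lesssim1$. For $d\ge6$, use Proposition 3.3 with $B=\mathfrak X$; its proof in the general model relies only on (7).

The densities $1$ and $1+cn^{-1/2}(x_1-1/2)$ give the lower bound $cn^{-1/2}$. For $d\ge7$, take $p'=1$ and $p=1+\phi$, with $\phi$ as in (17) below and the parameters chosen there for general errors. Then $\mathcal M=\mathbb E(1+\langle\phi,\phi'\rangle)^n$, and (18) and (19) complete the proof. ∎

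## 6 Discussion

Every alternative, however rough, can be detected at a nearly parametric value of $\Delta$ if and only if $d\le6$. In higher dimensions the limit is set by the creases of convex functions.

Several questions are not settled here. We have not found the exact logarithmic factors in Theorem 3.1 for $d\ge6$, or the exact rate of the double cone test for $d\le4$. For normal errors with unknown variance and $d\ge7$, we know only that the minimax rate lies between $\rho_n^G$ and $\rho_n$.

The statistic based on (9) can be computed in polynomial time, but the search in Proposition 3.3 runs over exponentially many functions. If the search is omitted, Lemma 2.2 and the first bound in (11), with $2^J\asymp n^{2/(d+2)}$, give the rate $n^{-4/(d+2)}$ for $d\ge6$, up to logarithms. We do not know whether a polynomial-time test attains (3) when $d\ge7$.

## A Appendix

### A.1 Proof of Lemma 2.3

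As in Dudley (1974) and Bronshtein (1976), we approximate by supporting hyperplanes. The new point is that suitably chosen slopes control the error in a Hölder norm.

Let $\mathfrak B$ be the closed ball of radius $\sqrt d+2$ about the origin. Ellipsoids have finite VC dimension, and by John's theorem every convex body contains an ellipsoid of comparable volume. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) therefore gives a set $\mathcal Z\subset\mathfrak B$, with $\#\mathcal Z\lesssim N\log(2N)$, that meets every convex subset of $\mathfrak B$ of volume at least $1/N$. This set does not depend on $f$.

Extend $f\in\mathcal C$ to $\mathbb R^d$. Let $F=f+|x|^2/2$, and let $F^*$ be its convex conjugate, so that $|F^*|\lesssim1$ on $\mathfrak B$. Put
$$G(x)=\max_{z\in\mathcal Z}\{x\cdot z-F^*(z)\},\qquad u=F-G\ge0.$$

Fix a point $x\in\mathfrak X$ at which $F$ and $G$ are differentiable and $u(x)>0$. Let $z_0=\nabla F(x)$ and $z_1=\nabla G(x)\in\mathcal Z$. The function
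$$\delta(z)=F^*(z)+F(x)-x\cdot z$$
is convex, and $u(x)=\min_{\mathcal Z}\delta=\delta(z_1)$. Strong convexity of $F$ gives $\delta(z)\le|z-z_0|^2/2$. In particular, $u(x)\lesssim1$.

Consider the convex hull of $z_1$ and the open ball of radius $\min\{\sqrt{2u(x)},1\}$ about $z_0$. It lies in $\mathfrak B$. On its interior we have $\delta<u(x)$, so the interior misses $\mathcal Z$ and has volume less than $1/N$. Since $\nabla u(x)=z_0-z_1$, we obtain
$$u(x)^{(d-1)/2}\big\{u(x)^{1/2}+|\nabla u(x)|\big\}\lesssim1/N.$$
Thus $u\lesssim N^{-2/d}$ on $\mathfrak X$, and $u^{(d+1)/2}$ is $C/N$-Lipschitz there. It follows that
$$|u(x)-u(x')|\lesssim(|x-x'|/N)^{2/(d+1)}.\tag{13}$$

For $j\ge1$, the operator $D_j$ acts separately on the dyadic cubes of side $2^{1-j}$ and annihilates constants on each of them. So (13) gives $\|D_ju\|_\infty\lesssim(2^jN)^{-2/(d+1)}$. For $j=0$ the same bound follows from $u\lesssim N^{-2/d}$. Both $F$ and $G$ belong to $C\,\mathcal C$, so $\|D_ju\|_1\lesssim4^{-j}$ by Lemma 2.2. Multiplying the two bounds gives $\|D_ju\|\lesssim e_{j,N}$.

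Finally, round each $F^*(z)$, $z\in\mathcal Z$, to a multiple of $e_{j,N}$. This replaces $G$ by a function $\tilde G$ with $\|G-\tilde G\|_\infty\le e_{j,N}$. Let $\mathcal F_{j,N}$ be the set of all resulting functions $D_j(\tilde G-|x|^2/2)$. The logarithm of its cardinality is at most $\#\mathcal Z\,\log(C/e_{j,N})\lesssim N(j+1)^2$. ∎

### A.2 Proof of Theorem 4.1

Let $J=\lfloor(\log_2n)/(4d)\rfloor$. For $k\in\{J+1,\ldots,2J\}^d$, let $u_k$ be the convex function $\exp(-\sum_i2^{k_i}x_i)$, normalized so that $\|u_k\|=1$. Direct integration gives
$$\|u_k\|_\infty\lesssim n^{1/4},\qquad\|u_k\|_1\lesssim2^{-dJ/2},\qquad0\le\langle u_k,u_l\rangle\lesssim\prod_i2^{-|k_i-l_i|/2}.$$

Put $q=\lfloor J^{d/2}\rfloor$, and take $q$ disjoint blocks of $q$ indices each. Draw $K_a$ uniformly from block $a$, independently for $a=1,\ldots,q$. For a small constant $t$, let
$$\phi=tn^{-1/2}\sum_au_{K_a}.$$
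Then $\phi$ is convex, $0\le\phi\le1$, and $\|\phi\|^2\ge t^2q/n$. Its affine projection has norm $\lesssim\|\phi\|_1=o(n^{-1/2})$. Hence $\Delta(\phi)\ge\frac t2\sqrt{q/n}$.

Against the null function $0$,
$$\mathbb E_0(\Lambda_\phi\Lambda_{\phi'})=\Big(\int e^{\phi\phi'}\Big)^n\le e^{2n\langle\phi,\phi'\rangle}=\exp\Big(2t^2\sum_ay_{K_a}\Big),\qquad y_k:=\sum_a\langle u_k,u_{K_a'}\rangle.$$
The $K_a'$ are distinct, so $y_k\le C$ and $\sum_ky_k\le Cq$. Condition on $\phi'$ and use $e^x\le1+2x$ on $[0,1]$. For small $t$ this gives
$$\mathcal M\le\mathbb E\exp\Big(\frac{4t^2}q\sum_ky_k\Big)\le e^{Ct^2}.$$
The theorem now follows from (6). ∎

### A.3 Proof of Theorem 4.2

**A random crease.** Put $m=d-1$, and write points as $(y,u)\in\mathbb R^m\times\mathbb R$. Fix the following smooth functions:

- $v\in C_c^\infty(-1,1)$ with $v^{(2d-2)}(0)>0$, scaled so that $w:=v^{(2d)}$ satisfies $|w|\le1$;
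- a nonzero $\chi\in C_c^\infty((\frac14,\frac34)^m)$ with $0\le\chi\le1$;
- $\beta\in C_c^\infty((-1,1)^m)$, equal to one near $[-\frac12,\frac12]^m$.

Then $w$ is orthogonal to quadratic polynomials, and $\int w(u)|u|\,du=2v^{(2d-2)}(0)>0$.

Let $L$ be a large integer, $r=2^{-L}$ and $b=r^2$. Let $U$ be uniform on $[\frac25,\frac35]$ and let the $A_{l,k}$ be uniform on $[-1,1]^m$, all independent. Define
$$\gamma(y)=U+c_0\sum_{l=0}^L\sum_{k\in\mathbb Z^m}4^{-l}\,\{A_{l,k}\cdot(2^ly-k)\}\,\beta(2^ly-k),$$
$$\psi(y,u)=\chi(y)\,w\Big(\frac{u-\gamma(y)}b\Big).$$
The constant $c_0$ is chosen so that $|\gamma-U|\le1/20$. Thus $\psi$ is supported in $(\frac14,\frac34)^d$. Moreover, $|\nabla\gamma|\lesssim1$, and derivatives of $\gamma$ of any fixed order $j\ge2$ are $O(Lr^{2-j})$.

**Lemma A.1.** *Let $\psi'$ be an independent copy of $\psi$. For every integer $\nu\ge1$,*
$$\mathbb E|\langle\psi,\psi'\rangle|^\nu\le bL\,\nu!\,\big(CL^db^{(d+1)/2}\big)^\nu.\tag{14}$$
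*Also, $\int\psi^2\psi'^2\le2b$ and $\mathbb E\int\psi^2\psi'^2\lesssim b^2$.*

*Proof.* The last two claims hold because $\psi$ is supported in a layer of thickness $2b$ and $U$ has a bounded density.

For (14), let $\gamma'$ be the surface belonging to $\psi'$. Put $\Gamma=\gamma-\gamma'$ and $W(t)=\int w(u)w(u+t)\,du$. Then $W$ is supported in $[-2,2]$ and is the $2d$-th derivative of a smooth compactly supported function. Choose $\pi\in C_c^\infty((-1,1)^m)$ whose integer translates sum to one, and let $z$ run over $r\mathbb Z^m\cap[0,1]^m$. With $\Phi_z(x)=\Gamma(z+rx)/b$,
$$\langle\psi,\psi'\rangle=b\int\chi^2\,W(\Gamma/b)=b^{(d+1)/2}\sum_zI_z,\qquad I_z:=\int\pi(x)\chi^2(z+rx)W(\Phi_z(x))\,dx.$$
Derivatives of $\Phi_z$ of any fixed order at least two are $O(L)$. Put $g_z=|\nabla\Phi_z(0)|=|\nabla\Gamma(z)|/r$ and $\omega_z=(1+g_z/L)^{-1}$. We claim that
$$|I_z|\lesssim\omega_z^{d+1}\,\mathbf 1\{|\Gamma(z)|\le CbL/\omega_z\}.\tag{15}$$

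The indicator appears because $I_z\ne0$ forces $|\Phi_z(0)|\le2+C(g_z+L)$. If $g_z\le CL$, the size bound is trivial. Otherwise let $\partial$ denote differentiation in the direction of $\nabla\Phi_z(0)$. On the support of $\pi$ we have $\partial\Phi_z\ge g_z/2$, and $g_z/\partial\Phi_z$ has bounded derivatives of each fixed order. If $W_1$ is the compactly supported antiderivative of $W$, then
$$\int a\,W(\Phi_z)=-\int\partial\Big(\frac a{\partial\Phi_z}\Big)W_1(\Phi_z)$$
for any smooth $a$ vanishing outside the support of $\pi$. Integrating by parts in this way $d+1$ times gives $|I_z|\lesssim g_z^{-d-1}$. This proves (15).

The $\omega_z$ do not depend on $U$. Expand the $\nu$-th power of $\sum_z|I_z|$, keep only one indicator in each product, and integrate over $U$. This gives
$$\mathbb E\Big|\sum_zI_z\Big|^\nu\le C^\nu bL\sum_{z_1,\ldots,z_\nu}\mathbb E\prod_{i=1}^\nu\omega_{z_i}^d.\tag{16}$$

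We bound the sum by local nondeterminism, as in the theory of local times (Berman, 1973). Let $\varrho$ be the $\ell_\infty$ distance from $z_\nu$ to $\{z_1,\ldots,z_{\nu-1}\}$, with $\varrho=1$ if $\nu=1$.

If $\varrho\ge2r$, choose $l\le L$ with $\varrho/4<2^{-l}\le\varrho/2$, and let $k$ be a lattice point nearest to $2^lz_\nu$. The coefficient $A_{l,k}$ does not affect $\nabla\Gamma$ at $z_1,\ldots,z_{\nu-1}$. It enters $\nabla\Gamma(z_\nu)$ as the summand $c_02^{-l}A_{l,k}$. Given all the other coefficients, $\nabla\Gamma(z_\nu)$ therefore has density $\lesssim\varrho^{-m}$. As $d>m$, the conditional mean of $\omega_{z_\nu}^d$ is at most
$$C\varrho^{-m}\int_{\mathbb R^m}\Big(1+\frac{|g|}{Lr}\Big)^{-d}dg\lesssim\Big(\frac{Lr}\varrho\Big)^m.$$
If $\varrho<2r$, we use $\omega_{z_\nu}\le1$.

In either case the last factor in (16) may be replaced by $CL^m\{r/(r+\varrho)\}^m$. The sum of this quantity over $z_\nu$ is at most
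$$C\nu L^m\sum_{k\in\mathbb Z^m,\ |k|_\infty\le1/r}(1+|k|_\infty)^{-m}\lesssim\nu L^d.$$
By induction, the sum in (16) is at most $\nu!(CL^d)^\nu$. This proves (14). ∎

**The prior.** Let $\mu$ be uniform and $1/s=\lceil b^{-1/d}\rceil$. Divide $\mathfrak X$ into cubes $R$ of side $s$, with lower corners $x_R$. Take independent copies $(\gamma_R,\psi_R)$ of $(\gamma,\psi)$ and independent random signs $\sigma_R$. For $0<\tau\le1$, let
$$\phi(x)=\tau\sum_R\sigma_R\,\psi_R\Big(\frac{x-x_R}s\Big).\tag{17}$$
Then $|\phi|\le1$, and $\phi$ is orthogonal to all quadratic polynomials.

**Separation.** Fix $\zeta\in C_c^\infty((0,1)^d)$ equal to one on $[\frac14,\frac34]^d$. At least half of the cubes carry the same sign. On each of these put
$$H(x)=s^2\zeta(y,u)\{u-\gamma_R(y)\},\qquad(y,u)=(x-x_R)/s,$$
and put $H=0$ elsewhere. The function $H$ is smooth, with Hessian $O(L)$. Therefore
$$f=|H|+CL|x|^2=\max\{CL|x|^2+H,\ CL|x|^2-H\}$$
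is convex and belongs to $C'L\,\mathcal C$. Each selected cube contributes $\tau s^{d+2}b^2\int\chi\,\int w(u)|u|\,du$ to $|\langle\phi,f\rangle|$. By (4), every realization of $\phi$ satisfies
$$\Delta(\phi)\ge|\phi|_{\mathcal C}\gtrsim\tau\,b^{2+2/d}/L.\tag{18}$$

**The second moment.** Suppose that $L\to\infty$ and $n\tau^2b^{(d+3)/2}L^{d+1}\le1$. As $s^d\le b$, the number
$$\eta:=2n\tau^2s^d\cdot CL^db^{(d+1)/2}$$
is $O(1/L)$. For $0\le\lambda\le2n$, independence and (14) give
$$\mathbb Ee^{\lambda\langle\phi,\phi'\rangle}=\big\{\mathbb E\cosh(\lambda\tau^2s^d\langle\psi,\psi'\rangle)\big\}^{s^{-d}}\le(1+2bL\eta^2)^{s^{-d}}\le e^{C/L}.\tag{19}$$

*General errors.* Let $\tau=1$, and let $L$ be the least positive integer with $nb^{(d+3)/2}L^{d+1}\le1$. Then $b\approx n^{-2/(d+3)}$. Let $Y=\pm1$ have conditional mean $\phi(X)$ under the alternative and $0$ under the null, so that (A2) holds. We have
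$$\mathbb E_0(\Lambda_\phi\Lambda_{\phi'})=(1+\langle\phi,\phi'\rangle)^n\le e^{n\langle\phi,\phi'\rangle}.$$
Thus $\mathcal M\to1$ by (19), and (6) and (18) give the bound on $\rho_n$.

*Normal errors.* Let $L$ be the least positive integer with $\sqrt n\,b^{(d+1)/2}L^d\le1$, and put $\tau^2=1/(Lb\sqrt n)$. Then $b\approx n^{-1/(d+1)}$, $\tau\to0$, and (19) applies. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_0(\Lambda_\phi\Lambda_{\phi'})=\Big(\int e^{\phi\phi'}\Big)^n\le\exp\Big(n\langle\phi,\phi'\rangle+n\int\phi^2\phi'^2\Big).$$
By Lemma A.1, $2n\int\phi^2\phi'^2$ is a sum of independent nonnegative terms, one for each cube. Each term is at most $4n\tau^4b^2=4/L^2$, and the sum has mean $O(L^{-2})$. Hence $\mathbb E\exp(2n\int\phi^2\phi'^2)\to1$.

The Cauchy–Schwarz inequality and (19) give $\mathcal M\to1$. The right side of (18) is $\approx n^{-1/4}b^{3/2+2/d}$, which gives the bound on $\rho_n^G$. ∎

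### A.4 Proof of Theorem 4.3

**An upper bound for the projection.** Fix $\eta\in(0,1]$. Let $\mathcal A$ contain each index $i\le n$ independently with probability $\eta$. Let $\mathbf z$ vanish off $\mathcal A$, and have independent Rademacher or standard normal entries on $\mathcal A$. Both are independent of the design. We claim that, with probability tending to one,
$$\mathbb E\big[\|\Pi(\mathbf z|\mathcal I_n)\|^2\ \big|\ X_1,\ldots,X_n,\mathcal A\big]\le C\eta^{2-4/d}n^{1-4/d},\tag{20}$$
where $C$ does not depend on $\eta$. By symmetry the same then holds for $\mathcal D_n$.

Call $B\in\mathcal B$ large if $|B|\ge(\log n)^2/n$. By the relative Vapnik–Chervonenkis inequality, Chernoff's bound and Markov's inequality, respectively, the following hold with probability tending to one:

- every axis-parallel box $B'\subset\mathfrak X$ with $|B'|\ge c(\log n)^2/n$ contains at least $n|B'|/(2M)$ design points;
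- every large $B$ contains $n_B\le2M\eta n|B|$ points indexed by $\mathcal A$;
- at most $(\log n)^{d+2}$ design points lie outside the large boxes.

For large $B$, put
$$S_B=\sup_{h\in\mathcal C}\Big|\sum_{X_i\in B}z_i\,h(A_B^{-1}X_i)\Big|.$$
The $\varepsilon$-entropy of $\mathcal C$ in the supremum norm is $\lesssim\varepsilon^{-d/2}$ (Bronshtein, 1976). Since $d\ge5$, Dudley's entropy bound, truncated at $\varepsilon=n_B^{-2/d}$, shows that the conditional mean of $S_B^2$ is $\lesssim n_B^{2-4/d}$.

Let $f$ be convex with $\sum_if(X_i)^2\le1$. Lemma 2.1 gives $\sum_{B\text{ large}}n|B|a_B^2\lesssim1$. Hence
$$\sum_iz_if(X_i)\lesssim\Big(\sum_{B\text{ large}}\frac{S_B^2}{n|B|}\Big)^{1/2}+\Big(\sum_{X_i\text{ in no large box}}z_i^2\Big)^{1/2}.$$
The supremum of the left side over such $f$ is $\|\Pi(\mathbf z|\mathcal I_n)\|$. As $\sum_B|B|^{1-4/d}<\infty$, (20) follows.

**The critical value.** We show next that, with probability tending to one,
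$$c\,n^{-4/d}\le c_\alpha\le C\,n^{-4/d}.\tag{21}$$
Under $H_0$ we may take $\mathbf Y$ to be a standard normal vector $\boldsymbol\epsilon$. The denominator of $T$ is then $\chi^2_{n-d-1}$, and the upper bound follows from (20) with $\eta=1$.

For the lower bound, divide $\mathfrak X$ into cubes of side $a=1/\lceil n^{1/d}\rceil$. Call $X_i$ isolated if it is alone in its cube and lies in the concentric cube of side $a/3$. The number of isolated points has mean $\gtrsim n$, and it changes by at most two when one point is moved. It is therefore $\gtrsim n$ with probability tending to one. Put
$$v_i=|X_i|^2-(a/3)^2\,\mathbf 1\{X_i\text{ is isolated and }\epsilon_i<0\}.$$
The convex function $\max_j\{v_j+2X_j\cdot(x-X_j)\}$ takes the value $v_i$ at $X_i$, so $\mathbf v\in\mathcal I_n$. We have $\|\mathbf v\|\lesssim\sqrt n$ and $\langle\boldsymbol\epsilon,\mathbf v\rangle\ge cn^{1-2/d}-O_p(\sqrt n)$. Thus $\|\Pi(\boldsymbol\epsilon|\mathcal I_n)\|\gtrsim n^{1/2-2/d}$ with probability tending to one, while $\|\Pi(\boldsymbol\epsilon|\mathcal S_n)\|=O_p(1)$. This proves (21).

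**Proof of (a).** Let $f$ be a maximizer in (4) that is $\mu$-orthogonal to $\mathcal S$, and let $\mathbf f$ be its vector of values. By the inequalities of Markov and Chebyshev, with probability at least $1-\alpha/2$,
$$\|\mathbf f\|^2+\|\mathbf Y\|^2\lesssim n,\qquad|\langle\mathbf Y-\Pi(\mathbf Y|\mathcal S_n),\mathbf f\rangle|\ge n\Delta(\phi_0)-C\sqrt n.$$
On this event $\sqrt T\gtrsim\Delta(\phi_0)-Cn^{-1/2}$. Now apply (21).

**Proof of (b).** Divide $\mathfrak X$ into cubes of side $n^{-3}$. Let $g$ be constant on each cube, with independent values equal to $\pm\frac12$ with probability $\eta/2$ each and to $0$ otherwise. Put
$$h(x)=(x_1-\tfrac12)^2-\tfrac1{12},\qquad\phi_0=g+\eta n^{-2/d}h,\qquad\sigma=\eta.$$
The function $h$ is convex and orthogonal to $\mathcal S$, and $\langle g,h\rangle=O_p(n^{-3d/2})$. So $\Delta(\phi_0)\gtrsim\eta n^{-2/d}$ with probability tending to one.

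With probability tending to one, the design points fall in distinct cubes. Averaged over $g$, the vector $(2g(X_i))_i$ is then distributed as $\mathbf z$ in (20). The square root of the numerator of $T$ is at most $\max_{\mathcal K}\|\Pi(\mathbf Y|\mathcal K)\|$, which is subadditive in $\mathbf Y$. By (20) and Markov's inequality, it is at most
$$C(\eta^{1-2/d}+\eta)\,n^{1/2-2/d}$$
with probability at least $1-\alpha/2$. The denominator of $T$ is at least $c\eta n$ with probability tending to one. On these events,
$$T\le C\eta^{1-4/d}n^{-4/d}.$$

For a sufficiently small constant $\eta$, this lies below the lower bound in (21). The power averaged over $g$ is then at most $\alpha/2+o(1)$. Hence some realization of $g$ has both the required separation and power less than $\alpha$. ∎
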